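\documentclass[review]{elsarticle}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}

\begin{document}
\begin{frontmatter}

\title{Constant Service Times Minimize Blocking among P\'olya Laws:\\ A Flux Decomposition for Battery Swapping Stations and Multi-Server Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A battery swapping and charging station (BSCS) is commonly sized with exponential swapping and charging times, although the real times are far more regular. Whether this errs on the safe side is a comparison problem for multi-server queues, where overtaking defeats the usual convexity arguments. We study it for Poisson arrivals and P\'olya service times, that is, a constant plus a sum of independent exponentials. For all numbers of parking spaces, swapping servers, chargers and batteries, we prove that constant times minimize the blocking probability in this class when the means are fixed. We also prove an explicit upper bound that depends only on the means and approaches the exponential model's value as the number of batteries grows. For P\'olya service we further show that the $M/G/c/K$ loss probability lies between those of $M/D/c/K$ and $M/M/c/K$, and that Erlang's C formula bounds the $M/G/c$ delay probability from above. All of this follows from one structural theorem: in a live, strongly connected Markovian marked graph, the stationary probability flux is a nonnegative mixture of cycles in which every transition fires exactly once.
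\end{abstract}

\begin{keyword}
Battery Swapping and Charging Station, Mixed Queueing Network, Marked Graph, Stochastic Comparison, Capacity Planning.
\end{keyword}
\end{frontmatter}

\section{Introduction}

A battery swapping and charging station (BSCS) refuels an electric vehicle (EV) by exchanging its depleted battery (DB) for a fully-charged battery (FB), and recharges the DB afterwards. The planner chooses the numbers of parking spaces, swapping servers (SSs), charging servers (CSs) and batteries so that few EVs are turned away. This choice is usually made with a Markov model. A robotic swap, however, takes an almost fixed time, and charging times are much less variable than exponential ones. The planner therefore needs to know what a design computed from the mean times guarantees for the real station.

\subsection{Prior Work on the Model}

Tan, Sun, Wu and Tsang \cite{tan} model the BSCS as a mixed queueing network (MQN), in which an open EV-queue and a closed battery-queue share the SSs. For exponential times they find the limit of the blocking probability as the number of batteries tends to infinity, and they base a three-stage planning scheme on it. They support the exponential assumption by simulating less variable times. In their Table~1, no simulated blocking probability exceeds the Markov value.

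The standard comparison theory does not explain this pattern. With one server per station, departure times are convex in the service times. With several servers, jobs overtake one another and convexity is lost. More regular service can then make a queue worse when arrivals are not Poisson \cite{wolff}. With Poisson arrivals there is still no slack for a rough estimate, because in the Erlang loss system all service laws with the same mean give the same blocking probability \cite{sev}.

\subsection{Contribution and Organization of This Paper}

We consider Poisson arrivals and P\'olya service times. These include all constant, Erlang, hypoexponential and shifted exponential times.
\begin{enumerate}
\item \textbf{Flux Decomposition.} In every live, strongly connected Markovian marked graph (closed fork--join network), the stationary flux is a nonnegative mixture of \emph{rounds}, which are cycles that fire each transition once (Theorem~\ref{th:round}). Thus an inequality that holds around each round also holds in steady state. No product form is needed.
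\item \textbf{Optimality of Constant Times.} In any such network, replacing all firing times by their means cannot reduce the throughput. Any of the single-server transitions may be left exponential (Theorem~\ref{th:det}). Hence constant times minimize blocking in the MQN among P\'olya laws with given means. In particular, the model of \cite{tan} is conservative for a constant-time station of any size.
\item \textbf{Capacity Planning.} We give an explicit upper bound on the blocking probability of the MQN that holds for all P\'olya laws with given means (Theorem~\ref{th:main}), and we bound its distance from the Markov value. For one multi-server queue with P\'olya service, the Markov value itself is an upper bound, both for loss and for delay probabilities (Theorem~\ref{th:mgc}).
\end{enumerate}

Sec.~\ref{s:lit} reviews related work and Sec.~\ref{s:model} sets up the models. The results are stated in Sec.~\ref{s:res}, proved in Sec.~\ref{s:proof} and evaluated in Sec.~\ref{s:num}. Sec.~\ref{s:con} concludes.

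\section{Literature Review}\label{s:lit}

Three streams of research bear on this paper.

The first concerns the \emph{evaluation} of BSCSs. Variants of the MQN are used for infrastructure planning in \cite{lai,gao}. A Markovian network of stations without a swapping delay is studied in \cite{sloothaak}, and phase-type charging times are considered for a control model in \cite{cheng}.

The second concerns \emph{comparison of service laws}. Convex-order comparisons are known for single-server finite queues \cite{miyazawa} and for marked graphs without overtaking \cite{bl,bcoq}. Stolyar \cite{stolyar} shows that, in networks of $\cdot/M/m$ and $\cdot/GI/\infty$ nodes, throughput does not suffer when \emph{single-server} exponential nodes are made deterministic. These are the closest predecessors of Theorem~\ref{th:det}. Wolff \cite{wolff} and Whitt \cite{whitt} examine which single-server comparisons fail, and which survive, with several servers. Insensitive bounds for the $M/G/c/K$ loss probability are obtained in \cite{dtw} by changing the number of servers or waiting places. We know of no earlier proof of the inequalities in Theorem~\ref{th:mgc} for general $c$ and $K$, even for constant or Erlang service. Our use of relative value functions follows the Markov reward approach \cite{dl}, and our upper bound has the form of a flow-equivalent aggregation \cite{chw}.

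The third concerns \emph{cycle representations}. Every stationary flux on a finite state space is a nonnegative mixture of cycles \cite{kalp,altaner}, but the cycles may be long. Gabrielli and Valente \cite{gv} ask when elementary cycles suffice. For product-form networks, short cycles come from partial balance \cite{kelly}; see \cite{popov} for a recent application. Theorem~\ref{th:round} provides shortest cycles without knowledge of the stationary law. Its proof borrows the basic coupling of attractive particle systems \cite{liggett} and the coalescence of random maps \cite{pw}. The new step is to let these maps act on edges and to observe that the flux is invariant.

\section{Queueing Models}\label{s:model}

\subsection{Assumptions and Notations}

We use the MQN of \cite{tan} with general service times. EVs arrive in a Poisson stream of rate $\lambda$. The station has $S\ge1$ SSs, room for $N\ge S$ EVs in total, $C\ge1$ CSs and $B\ge1$ batteries. Let $n$ and $b$ be the numbers of EVs and FBs present, including those at an SS. At any time $\min\{n,b,S\}$ swaps and $\min\{B-b,C\}$ charges are in progress. A completed swap lowers both $n$ and $b$ by one, and a completed charge raises $b$ by one. An EV that finds $n=N$ is blocked. Swapping times are i.i.d.\ with mean $1/\nu$, charging times are i.i.d.\ with mean $1/\mu$, and the three input sequences are independent.

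\begin{definition}[\textbf{P\'olya Law}]
A service time is \emph{P\'olya} if it is distributed as $\tau_0+\sum_{p\ge1}\tau_pE_p$, where the $E_p$ are independent unit exponentials, all $\tau_p\ge0$, and $0<\sum_{p\ge0}\tau_p<\infty$. It is \emph{hypoexponential} if $\tau_0=0$ and the sum has finitely many nonzero terms.
\end{definition}

Apart from the constants, these are the laws on $[0,\infty)$ whose densities are P\'olya frequency functions \cite{schoenberg}. They can match any positive mean and any coefficient of variation in $[0,1]$.

\subsection{Marked Graphs and the Stationary Flux}\label{s:mg}

A \emph{marked graph} has a finite set $I$ of at least two \emph{transitions} and finitely many arcs $(j,i,m)$, directed from $j$ to $i$ with an integer marking $m\ge0$. Loops are allowed. We always assume that the graph is strongly connected and \emph{live}, meaning that every directed circuit has positive total marking. For a vector $x\in\mathbb{Z}^I$ of firing counts, the number of firings of $i$ in progress is
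\[
q_i(x)=\min_{(j,i,m)}(x_j+m)-x_i .
\]
The state space is $\X=\{x:q_i(x)\ge0\text{ for all }i\}$. In the \emph{Markovian} marked graph each firing of $i$ lasts an exponential time with mean $\tau_i>0$, so that $x$ jumps to $x+e_i$ at rate $r_i(x)=q_i(x)/\tau_i$. A loop $(i,i,m)$ restricts $i$ to $m$ servers. The definition gives
\begin{equation}\label{e:mono}
q_j(x+e_i)\ge q_j(x)\quad(j\ne i),\qquad q_i(x)-1\le q_i(x+e_i)\le q_i(x).
\end{equation}
The following fact is standard in marked graph theory \cite{commoner}.

\begin{lemma}\label{l:reach}
If $x,z\in\X$, $x\le z$ and $x\ne z$, then $x_i<z_i$ and $q_i(x)\ge1$ for some $i$.
\end{lemma}
\begin{proof}
Otherwise each $i$ with $x_i<z_i$ has an arc $(j,i,m)$ with $x_j+m=x_i$. Since $z_j+m\ge z_i$, also $x_j<z_j$. Following such arcs backwards produces a circuit of total marking zero.
\end{proof}

The rates are unchanged when the all-ones vector $\one$ is added to $x$. Modulo $\one$, the state space is finite by strong connectivity, and the chain is irreducible by Lemma~\ref{l:reach}. Let $\pi$ be its stationary law. An \emph{edge} $[x,i]$ is a jump $x\to x+e_i$ with $q_i(x)\ge1$, taken modulo $\one$. The \emph{stationary flux} is the formal sum
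\[
f=\sum_{x,i}\pi(x)r_i(x)\,[x,i].
\]
We identify a walk with the sum of its edges. The balance equations say that $f$ is a circulation, so $f$ is a nonnegative combination of closed walks. A closed walk fires all transitions equally often. Hence the \emph{throughput} $\theta=\sum_x\pi(x)r_i(x)$ does not depend on $i$.

\begin{definition}[\textbf{Round}]
A \emph{round} is a walk from a state $x$ to $x+\one$, that is, a closed walk in which each transition fires exactly once.
\end{definition}

An MQN with hypoexponential times is a Markovian marked graph. Its transitions are the admission $A$, with $\tau_A=1/\lambda$, the swapping phases $s_1,\dots,s_k$, and the charging phases $c_1,\dots,c_\ell$. The arcs of marking zero form the path
\[
A\to s_1\to\dots\to s_k\to c_1\to\dots\to c_\ell .
\]
The other arcs are $(A,A,1)$, $(s_k,A,N)$, $(s_k,s_1,S)$, $(c_\ell,c_1,C)$ and $(c_\ell,s_1,B)$. This graph is live and strongly connected. We have $n=x_A-x_{s_k}$, $B-b=x_{s_k}-x_{c_\ell}$, and
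\begin{equation}\label{e:busy}
q_A=\ind_{\{n<N\}},\qquad \sum_pq_{s_p}=\min\{n,b,S\},\qquad \sum_pq_{c_p}=\min\{B-b,C\}.
\end{equation}
Deleting $c_1,\dots,c_\ell$ leaves the $M/G/S/N$ queue.

\subsection{Performance Metric}

Let $\Pb_G$ be the long-run fraction of blocked EVs, so that the throughput is $\lambda(1-\Pb_G)$. We write $\Pb_D$ when both service times are constant and $\Pb_M$ when both are exponential, always with the same means. Thus $\Pb_M$ is the quantity $\Pb_{\mathrm{MQN}}(N,S,C,B)$ of \cite{tan}.

Our bounds use one elementary function. Consider the birth--death chain on $\{0,\dots,K\}$ with upward and downward rates
\begin{equation}\label{e:bd}
u(y)=a\min\{K-y,s\},\qquad d(y)=a'\min\{y,c\}.
\end{equation}
Its stationary law is $p_y\propto\prod_{z=1}^yu(z-1)/d(z)$, and its throughput is
\[
\Theta(s,a;c,a';K)=\sum_yp_yu(y)=\sum_yp_yd(y).
\]

\section{Comparison Theorems and Capacity Planning}\label{s:res}

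\subsection{Two-Sided Bounds for the BSCS}

In the exponential model, the stand-alone throughputs of the EV-queue and the battery-queue are
\[
\theta_{\mathrm{EV}}=\Theta(1,\lambda;S,\nu;N),\qquad \theta_{\mathrm{bat}}=\Theta(S,\nu;C,\mu;B).
\]
Each queue can be accounted for by slowing down the SSs of the other. This gives
\[
\theta_1=\Theta(S,\theta_{\mathrm{EV}}/S;C,\mu;B),\qquad
\theta_2=\Theta(1,\lambda;S,\theta_{\mathrm{bat}}/S;N),\qquad
\overline{\Pb}=1-\frac{\max\{\theta_1,\theta_2\}}{\lambda}.
\]

\begin{theorem}\label{th:main}
If the swapping and charging times are P\'olya, then for all $N\ge S\ge1$, all $C,B\ge1$ and all $\lambda,\nu,\mu>0$,
\[
\Pb_D\le\Pb_G\le\overline{\Pb}.
\]
In particular, $\Pb_D\le\Pb_M\le\overline{\Pb}$.
\end{theorem}

The theorem gives a guaranteed version of the three-stage scheme of \cite{tan}. Stage-I chooses $N$ and $S$ and passes on the single number $\theta_{\mathrm{EV}}$. Stage-II and Stage-III choose $C$ and $B$ so that $\theta_1\ge\lambda(1-\varepsilon)$. The blocking probability is then at most $\varepsilon$ for all P\'olya times with the given means. The next result bounds the price of this guarantee.

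\begin{corollary}\label{c:gap}
Let $\kappa=\max\{\theta_{\mathrm{EV}},\theta_{\mathrm{bat}}\}/(S\nu)$. Under the assumptions of Theorem~\ref{th:main},
\[
1-\Pb_G\ge1-\overline{\Pb}\ge\kappa\,(1-\Pb_M).
\]
Moreover, $\lambda(\overline{\Pb}-\Pb_M)\to0$ in each of the following limits, with the other parameters fixed: $B\to\infty$; $N\to\infty$; $\lambda\to\infty$; and $\mu\to\infty$ with $B\ge S$.
\end{corollary}

\subsection{A Single Multi-Server Queue}

\begin{theorem}\label{th:mgc}
Consider first-come first-served queues with Poisson arrivals of rate $\lambda$, $c\ge1$ servers and mean service time $1/\mu$. Let $G$ be a P\'olya law.
\begin{enumerate}
\item[(a)] For every total capacity $K\ge c$, the loss probabilities satisfy
\[
\Pb_{M/D/c/K}\le\Pb_{M/G/c/K}\le\Pb_{M/M/c/K}.
\]
\item[(b)] If the waiting room is unlimited and $\lambda<c\mu$, then the stationary number $n$ in the system satisfies
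\[
\Pr\nolimits_{M/G/c}(n\ge k)\le\Pr\nolimits_{M/M/c}(n\ge k)\qquad\text{for all }k\ge c.
\]
In particular, the probability of delay is at most Erlang's C formula.
\end{enumerate}
\end{theorem}

A BSCS with instantaneous swaps is an $M/G/\min\{C,B\}/(N+B)$ queue in the variable $n+B-b$. For that station, part (a) shows that the Markov model is conservative for every P\'olya charging time.

\subsection{General Marked Graphs}

\begin{theorem}\label{th:round}
For every live, strongly connected Markovian marked graph there is a probability distribution $W$ on rounds such that
\[
f=\theta\sum_\gamma W(\gamma)\,\gamma .
\]
Equivalently, every function $\eta$ on edges satisfies
\begin{equation}\label{e:round}
\sum_{x,i}\pi(x)r_i(x)\eta(x,i)=\theta\sum_\gamma W(\gamma)\sum_{[x,i]\in\gamma}\eta(x,i).
\end{equation}
\end{theorem}

\begin{theorem}\label{th:det}
In a live, strongly connected Markovian marked graph with throughput $\theta$, let $J\subseteq I$ be such that every $i\notin J$ has a loop $(i,i,1)$. Give each $i\in J$ the constant firing time $\tau_i$, and let $X_i(t)$ be the firing counts of the resulting network. Then $\liminf_{t\to\infty}\E X_i(t)/t\ge\theta$ for every $i$ and every fixed initial state.
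\end{theorem}

\begin{remark}\label{r:scope}
For the full MQN with arbitrary P\'olya times we do not prove $\Pb_G\le\Pb_M$. We prove it when both times are constant or swaps are instantaneous, and otherwise we obtain Corollary~\ref{c:gap}. Also, the truncated normal laws simulated in \cite{tan} are not P\'olya. Our results apply to their P\'olya two-moment fits.
\end{remark}

\section{Proofs of Theorems \ref{th:main}--\ref{th:det}}\label{s:proof}

Step~1 proves the flux decomposition. Step~2 applies it to constant times, and Step~3 applies it to bound the throughput from below. Step~4 passes to general P\'olya laws, and Step~5 treats the unlimited waiting room.

\subsection{Step 1: Decomposition into Rounds}

Let $R=\max_{x,j}r_j(x)$. For $j\in I$ and $v\in[0,R]$ define a map of $\X$ into itself by
\[
T_{j,v}(x)=x+e_j\ind_{\{v<r_j(x)\}}.
\]
It commutes with adding $\one$. We extend it to edges. Write $x'=x+e_i$. For $j\ne i$ put
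\[
T_{j,v}[x,i]=\begin{cases}[x+e_j,i],&v<r_j(x),\\ [x,i]+[x',j],&r_j(x)\le v<r_j(x'),\\ [x,i],&v\ge r_j(x'),\end{cases}
\]
and for $j=i$ put
\[
T_{i,v}[x,i]=\begin{cases}[x',i],&v<r_i(x'),\\ 0,&r_i(x')\le v<r_i(x),\\ [x,i],&v\ge r_i(x).\end{cases}
\]
By \eqref{e:mono} the cases partition $[0,R]$, and in each case the image is a walk from $T_{j,v}(x)$ to $T_{j,v}(x')$. Extend $T_{j,v}$ linearly to sums of edges. A walk from $x$ to $x+k\one$ is then sent to a walk from $T_{j,v}(x)$ to $T_{j,v}(x)+k\one$. Consequently, $T_{j,v}$ sends rounds to rounds, and it sends a nonnegative circulation to a nonnegative circulation of the same total mass.

\begin{lemma}\label{l:inv}
If $(j,v)$ is uniform on $I\times[0,R]$, then $\E\,T_{j,v}f=f$.
\end{lemma}
\begin{proof}
Let $\mathcal{L}=\sum_j\int_0^R(T_{j,v}-\mathrm{Id})\,dv$ and $r=\sum_jr_j$. Terms with a zero coefficient are omitted below. From the definitions,
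\begin{align*}
\mathcal{L}[x,i]&=\sum_{j\ne i}\Big(r_j(x)\big([x+e_j,i]-[x,i]\big)+\big(r_j(x')-r_j(x)\big)[x',j]\Big)+r_i(x')[x',i]-r_i(x)[x,i]\\
&=\sum_jr_j(x')[x',j]\;-\;r(x)[x,i]\;+\;\sum_{j\ne i}r_j(x)\big([x+e_j,i]-[x+e_i,j]\big).
\end{align*}
Multiply by $\pi(x)r_i(x)$ and sum over $x$ and $i$. The third term is antisymmetric in $(i,j)$ and sums to zero. By the balance equations, the total flux into a state $x'$ is $\pi(x')r(x')$. The first term therefore sums to $\sum_{x',j}\pi(x')r(x')r_j(x')[x',j]$, which cancels the second. Hence $\mathcal{L}f=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:round}]
Fix a transition $o$, and let $z_i$ be the least total marking of a directed path from $o$ to $i$, with $z_o=0$. Then $z\in\X$, and $x\le z+x_o\one$ for all $x\in\X$.

A \emph{sweep} applies one map $T_{j,v_j}$ for each $j\ne o$, in a fixed order, with every $v_j$ below the smallest positive rate. It leaves $x_o$ unchanged. By Lemma~\ref{l:reach}, it increases some coordinate unless $x=z+x_o\one$. There are finitely many states modulo $\one$, so for some $L$ any block of $L$ sweeps sends every $x$ to $z+x_o\one$. Such a block sends an edge $[x,i]$ to the empty walk if $i\ne o$, and to a round if $i=o$.

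Let $T_1,T_2,\dots$ be independent random maps as in Lemma~\ref{l:inv}, and put $f_m=T_m\cdots T_1f$. Then $\E f_m=f$, and $f_m$ is a nonnegative circulation of total mass $|I|\theta$. Let $H_m$ be the event that $T_1,\dots,T_m$ contains a block of $L$ consecutive sweeps. We have $\Pr(H_m)\to1$. On $H_m$, the circulation $f_m$ lies in the convex cone generated by the rounds. Thus $\E[f_m;H_m]$ lies in this cone, at $\ell^1$-distance $|I|\theta\Pr(H_m^c)$ from $f$. The cone is finitely generated and hence closed, so it contains $f$. Counting the firings of $o$ shows that the coefficients sum to $\theta$.
\end{proof}

\subsection{Step 2: Optimality of Constant Times}

\begin{proof}[Proof of Theorem~\ref{th:det}]
\textbf{First, we write the modified network as a min-plus linear system}, as in \cite{bcoq}. For $i\in J$ the initial datum is a bounded integer-valued function $y_i$ on $[0,\tau_i)$, and
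\[
X_i(t)=y_i(t)\quad(t<\tau_i),\qquad X_i(t)=\min_{(j,i,m)}\big(X_j(t-\tau_i)+m\big)\quad(t\ge\tau_i).
\]
For $i\notin J$ the datum is an integer $y_i=X_i(0)$, which we regard as a constant function. The count $X_i$ changes only when an independent Poisson clock of rate $1/\tau_i$ rings. At such a time,
\[
X_i(t)=\min\Big\{X_i(t-)+1,\ \min_{(j,i,m),\,j\ne i}\big(X_j(t)+m\big)\Big\}.
\]
Fix a transition $o$ and a time $t\ge0$, and unroll these recursions. Almost surely no two clocks ring together, and the unrolling ends after finitely many steps. It yields a finite nonempty random set $\mathcal{P}$ of triples $(i,s,w)$ such that, for all data $y$,
\begin{equation}\label{e:minplus}
X_o(t)=\Psi(y):=\min_{(i,s,w)\in\mathcal{P}}\big(y_i(s)+w\big).
\end{equation}
Here $w$ is an integer, $s\in[0,\tau_i)$, and $s=0$ if $i\notin J$. The set $\mathcal{P}$ depends only on $t$ and the clocks. In particular, a bounded change of the data changes $X_o(t)$ by an amount bounded uniformly in $t$, so we may choose the data freely.

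Draw $x$ from $\pi$, normalized by $x_o=0$. Let $U_{il}$ ($i\in I$, $l\ge1$) be independent and uniform on $(0,\tau_i)$, and set
\begin{equation}\label{e:data}
y_i(s)=x_i+\#\{l\le q_i(x):U_{il}\le s\}\quad(i\in J),\qquad y_i=x_i\quad(i\notin J).
\end{equation}
This starts the network in state $x$ with uniform residual times for the firings of $J$. All counts are then nondecreasing. So $g(t)=\E X_o(t)$ is nondecreasing, with $g(0)=0$. It is finite, since any one term of \eqref{e:minplus} is at most linear in $t$ and the number of rings. A nondecreasing function satisfies $g(t)\ge g(0)+\int_0^tg'$, so it suffices to prove that, for each $t$,
\begin{equation}\label{e:dini}
\liminf_{h\downarrow0}\frac{g(t+h)-g(t)}{h}\ge\theta .
\end{equation}

\textbf{Second, we bound this derivative by a sum over edges.} Let $h<\min_i\tau_i$. Let $y^h$ be the data at time $h$, namely $y_i^h(s)=X_i(h+s)$ for $i\in J$ and $y^h_i=X_i(h)$ otherwise. They do not depend on the clocks after time $h$. Let $y'$ be given by \eqref{e:data} with each $U_{il}$ replaced by $U'_{il}=(U_{il}-h)\bmod\tau_i$. Then $y'$ has the same law as $y$. With $\mathcal{P}$ independent of $(y^h,y')$,
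\[
g(t+h)-g(t)=\E\big[\Psi(y^h)-\Psi(y')\big].
\]
We claim that $y^h\ge y'$. This is clear for $i\notin J$. For $i\in J$ and $s<\tau_i-h$, it holds because $U'_{il}\le s$ implies $U_{il}\le s+h$. For $s\ge\tau_i-h$, the recursion gives $y_i^h(s)\ge x_i+q_i(x)\ge y_i'(s)$. Hence $\Psi(y^h)\ge\Psi(y')$ always.

Condition on $x$. For $i\in J$ and $l\le q_i(x)$, let $F_{il}$ be the event that $U_{il}$ is the only residual time below $h$ and that no clock rings by time $h$. For $i\notin J$ with $q_i(x)=1$, let $F_{i1}$ be the event that clock $i$ and no other rings by time $h$ and that no residual time is below $h$. These events are disjoint, and each has probability $h/\tau_i+O(h^2)$.

On $F_{il}$, let $y''$ be $y'$ with the point $U'_{il}$ deleted if $i\in J$, and let $y''=y'$ otherwise. The same case distinction as above shows that
\[
y^h_i\ge y''_i+1\ \text{ everywhere},\qquad y_j^h\ge y_j''\quad(j\ne i).
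\]
Thus $\Psi(y^h)\ge\Psi(y'')+1$ whenever all minimizers in $\Psi(y'')$ have first coordinate $i$. Also $\Psi(y'')=\Psi(y')$, unless $\mathcal{P}$ contains a triple $(i,s,w)$ with $s\ge\tau_i-h$. Since $\mathcal{P}$ is finite, the probability of this exception tends to zero with $h$. Finally, given $F_{il}$, the remaining rotated residual times are independent and uniform on intervals $(0,\tau_j-h)$. Their law is within $O(h)$, in total variation, of independent uniforms on $(0,\tau_j)$.

Define, with $\min\emptyset=\infty$,
\[
Z_j(k)=\min_{(j,s,w)\in\mathcal{P}}\big(w+\#\{l\le k:U_{jl}\le s\}\big).
\]
This is nondecreasing in $k$, and it is constant in $k$ for $j\notin J$. Summing over the events $F_{il}$ shows that the left side of \eqref{e:dini} is at least $\sum_{x,i}\pi(x)r_i(x)\omega(x,i)$, where
\[
\omega(x,i)=\Pr\Big(x_i+Z_i\big(q_i(x)-1\big)<x_j+Z_j\big(q_j(x)\big)\ \text{ for all }j\ne i\Big).
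\]

\textbf{Finally, we sum $\omega$ around a round.} Fix a round $\gamma$. For each $j$, let $k_j+1$ be the value of $q_j$ just before $j$ fires in $\gamma$. By \eqref{e:mono}, $q_j\ge k_j$ just after this firing, and $q_j$ does not decrease during the rest of the cycle. So $q_j\ge k_j$ at every state of $\gamma$.

Put $M(x)=\min_j(x_j+Z_j(k_j))$, a finite random integer. The increment $M(x+e_i)-M(x)$ is the indicator that $i$ is the unique minimizer. Hence
\[
\omega(x,i)\ge\E\big[M(x+e_i)-M(x)\big]\qquad\text{for }[x,i]\in\gamma .
\]
Around $\gamma$ the right sides telescope to $\E[M(x+\one)-M(x)]=1$. Now \eqref{e:round} gives \eqref{e:dini}.
\end{proof}

\subsection{Step 3: Lower Bounds on the Throughput}

Call a nonnegative function $\eta$ on edges \emph{admissible} if its sum over every round is at most one. Its \emph{drift} is $\mathcal{D}\eta(x)=\sum_ir_i(x)\eta(x,i)$. By \eqref{e:round},
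\begin{equation}\label{e:cert}
\theta\ge\min_x\mathcal{D}\eta(x)\qquad\text{for every admissible }\eta .
\end{equation}
The next two lemmas combine admissible functions.

\begin{lemma}\label{l:bd}
For the rates \eqref{e:bd} there are functions $\alpha,\beta:\{0,\dots,K\}\to[0,1]$, with $\alpha$ nonincreasing and $\beta$ nondecreasing, such that
\[
\alpha(y)u(y)+\beta(y)d(y)=\Theta(s,a;c,a';K)\quad(0\le y\le K),\qquad \alpha(y-1)+\beta(y)=1\quad(1\le y\le K).
\]
\end{lemma}
\begin{proof}
See \ref{a:bd}.
\end{proof}

\begin{lemma}\label{l:comp}
Suppose that $y=x_i-x_j$ takes its values in $\{0,\dots,K\}$ on $\X$, where $i\ne j$. Let $\alpha,\beta$ be as in Lemma~\ref{l:bd}. If $\eta$ and $\zeta$ are admissible, then so is $\alpha(y)\eta+\beta(y)\zeta$, with $y$ evaluated at the initial state of the edge.
\end{lemma}
\begin{proof}
In a round, $y$ rises once and falls once, so it takes two values $m-1$ and $m$. The sum over the round is at most $\alpha(m-1)+\beta(m)=1$.
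\end{proof}

Consider the MQN with hypoexponential times. Let $\eta^A$ equal $1$ on edges of $A$, let $\eta^S$ equal $\nu\tau_{s_p}$ on edges of $s_p$, and let $\eta^C$ equal $\mu\tau_{c_p}$ on edges of $c_p$. Each is zero elsewhere, and each sums to one over every round. By \eqref{e:busy},
\[
\mathcal{D}\eta^A=\lambda\ind_{\{n<N\}},\qquad \mathcal{D}\eta^S=\nu\min\{n,b,S\},\qquad \mathcal{D}\eta^C=\mu\min\{B-b,C\}.
\]
Give each pair $(\alpha,\beta)$ of Lemma~\ref{l:bd} the subscript of the throughput to which it belongs. By Lemma~\ref{l:comp}, the functions
\[
\eta^{\mathrm{EV}}=\alpha_{\mathrm{EV}}(n)\eta^A+\beta_{\mathrm{EV}}(n)\eta^S,\qquad
\eta^{\mathrm{bat}}=\alpha_{\mathrm{bat}}(B-b)\eta^S+\beta_{\mathrm{bat}}(B-b)\eta^C
\]
are admissible. Since $\min\{n,b,S\}\ge\min\{n,S\}\min\{b,S\}/S$, their drifts satisfy
\[
\mathcal{D}\eta^{\mathrm{EV}}\ge\frac{\theta_{\mathrm{EV}}}{S}\min\{b,S\},\qquad
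\mathcal{D}\eta^{\mathrm{bat}}\ge\frac{\theta_{\mathrm{bat}}}{S}\min\{n,S\}.
\]
Applying both lemmas again, the functions
\[
\alpha_1(B-b)\eta^{\mathrm{EV}}+\beta_1(B-b)\eta^C\qquad\text{and}\qquad \alpha_2(n)\eta^A+\beta_2(n)\eta^{\mathrm{bat}}
\]
are admissible, with drifts at least $\theta_1$ and $\theta_2$ respectively. By \eqref{e:cert}, $\Pb_G\le\overline{\Pb}$.

In the $M/G/S/N$ queue, the drift of $\eta^{\mathrm{EV}}$ is identically $\theta_{\mathrm{EV}}$, the throughput of $M/M/S/N$. This proves the upper bound in Theorem~\ref{th:mgc}(a) for hypoexponential laws.

\subsection{Step 4: From Hypoexponential to P\'olya Laws}

For a P\'olya time $\sigma=\tau_0+\sum_{p\ge1}\tau_pE_p$, take further independent unit exponentials $E'_p$ and put
\begin{equation}\label{e:approx}
\sigma^{(k)}=\sum_{p=1}^k\tau_pE_p+\Big(\tau_0+\sum_{p>k}\tau_p\Big)\frac{E_1'+\dots+E_k'}{k}.
\end{equation}
This time is hypoexponential, has the same mean as $\sigma$, and converges to $\sigma$ almost surely.

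\begin{lemma}\label{l:cont}
(i) In the MQN and in the $M/G/c/K$ queue, the stationary law of $n$ under the approximations \eqref{e:approx} converges to its law under the P\'olya times. (ii) If $\lambda<c\mu$, the stationary law of $n$ in $M/G/c/K$ converges in total variation to that in $M/G/c$ as $K\to\infty$.
\end{lemma}
\begin{proof}
See \ref{a:cont}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:main} and \ref{th:mgc}(a)]
For hypoexponential laws, Step~3 gives the upper bounds. For the lower bounds apply Theorem~\ref{th:det} with $J=I\setminus\{A\}$. The clock of $A$ is the Poisson arrival stream, and the constant phases add up to the mean service times. The modified network is therefore the constant-time system, and its admission rate is at least $\theta$. All these bounds depend on the service laws only through their means, so Lemma~\ref{l:cont}(i) extends them to P\'olya laws.
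\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:gap}]
Let $y\in\{0,\dots,K\}$ be a function of a stationary finite Markov chain that moves by $\pm1$, at state-dependent rates $\rho^+$ and $\rho^-$. The flux from level $m-1$ to $m$ equals the flux from $m$ to $m-1$. Since $\alpha(m-1)+\beta(m)=1$,
\begin{equation}\label{e:level}
\E\rho^+=\E\big[\alpha(y)\rho^++\beta(y)\rho^-\big].
\end{equation}
Apply this to the exponential MQN with $y=n$ and with $y=B-b$. Its rates are at most those of the stand-alone queues, so $\lambda(1-\Pb_M)\le\min\{\theta_{\mathrm{EV}},\theta_{\mathrm{bat}}\}$. Next apply \eqref{e:level} to the chain that defines $\theta_1$, using the pair $(\alpha_{\mathrm{bat}},\beta_{\mathrm{bat}})$. As $\theta_{\mathrm{EV}}\le S\nu$, this gives
\[
\theta_1\ge\frac{\theta_{\mathrm{EV}}\theta_{\mathrm{bat}}}{S\nu}=\kappa\min\{\theta_{\mathrm{EV}},\theta_{\mathrm{bat}}\},
\]
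and the first claim follows.

Away from its ends, the chain \eqref{e:bd} has constant rates $sa$ and $ca'$. If $sa\le ca'$, the mass of its top $s$ states tends to zero as $K\to\infty$, and the opposite case is symmetric. Hence $\Theta\to\min\{sa,ca'\}$. Thus $\theta_1\to\min\{\theta_{\mathrm{EV}},C\mu\}$ as $B\to\infty$, and $\theta_2\to\min\{\lambda,\theta_{\mathrm{bat}}\}$ as $N\to\infty$. Both limits are upper bounds on $\lambda(1-\Pb_M)$, which settles these two cases. In the other two cases $\kappa\to1$, and $0\le\lambda(\overline{\Pb}-\Pb_M)\le(1-\kappa)S\nu$.
\end{proof}

\subsection{Step 5: The Unlimited Waiting Room}

\begin{proof}[Proof of Theorem~\ref{th:mgc}(b)]
Let $\varphi$ be bounded and nondecreasing. In the hypoexponential $M/G/c/K$ queue, give weight $\varphi(n+1)$ to admission edges and weight $-\mu\tau_p\varphi(n)$ to edges of phase $p$. In a round, $n$ takes two values $m-1$ and $m$, and the admission occurs at $m-1$. The weights therefore sum to at least $\varphi(m)-\varphi(m)=0$. By \eqref{e:round},
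\[
\E\big[\lambda\varphi(n+1)\ind_{\{n<K\}}-\mu\min\{n,c\}\varphi(n)\big]\ge0 .
\]
By Lemma~\ref{l:cont}, the same holds without the indicator in the $M/G/c$ queue with P\'olya service.

Let $(p_n)$ be the stationary law of $M/M/c$. Fix $k\ge c$ and put $\psi=\sum_{n\ge k}p_n$. Define
\[
\varphi(0)=0,\qquad \varphi(n+1)=\frac{\psi\,(p_0+\dots+p_n)}{\lambda p_n}\quad(n<k),\qquad \varphi(n)=\varphi(k)\quad(n>k).
\]
This function is nondecreasing because $p_{n-1}/p_n=\mu\min\{n,c\}/\lambda$ is. From $\lambda p_{k-1}=c\mu p_k=(c\mu-\lambda)\psi$ we get $\varphi(k)=(1-\psi)/(c\mu-\lambda)$. Substitution then gives
\[
\lambda\varphi(n+1)-\mu\min\{n,c\}\varphi(n)=\psi-\ind_{\{n\ge k\}}\qquad\text{for all }n\ge0 .
\]
Taking expectations in $M/G/c$ yields $\Pr(n\ge k)\le\psi$.
\end{proof}

\section{Numerical Evaluations}\label{s:num}

Take the station of \cite[Sec.~6.6]{tan}, with $N=12$, $S=2$, $\lambda=1/30$ and $\nu=1/90$. Here $\theta_{\mathrm{EV}}/(S\nu)\approx0.99677$ and $1-\Pb_M\le S\nu/\lambda=2/3$. Theorem~\ref{th:main} and Corollary~\ref{c:gap} give
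\[
\Pb_D\le\Pb_G\le\overline{\Pb}\le\Pb_M+0.0022
\]
for all P\'olya laws and all $C$, $B$ and $\mu$.

For $C=120$, $\mu=1/3600$ and $B=10,30,50$, the bound $1-\theta_1/\lambda$ equals $0.9187$, $0.7569$ and $0.5984$. The Markov values reported in \cite[Table~1]{tan} are $0.9187$, $0.7569$ and $0.5983$. As $B\to\infty$ the bound tends to $0.3355$, the loss probability of $M/M/2/12$. The last entry of that table, $0.3382$, is slightly larger. It equals the loss probability of $M/M/2/10$, so the table appears to have been computed with a total capacity of ten EVs.

\section{Conclusions}\label{s:con}

We showed that the stationary flux of a live, strongly connected Markovian marked graph is a mixture of rounds. This reduces several comparisons of multi-server systems to inequalities around a single round. For Poisson arrivals and P\'olya service times with given means, constant times minimize blocking in the BSCS, and two birth--death formulas give a guaranteed capacity plan. Under the same assumptions, the Markov formulas bound the loss and delay probabilities of a single multi-server queue from above. Two questions are left open here: whether $\Pb_G\le\Pb_M$ holds for every finite MQN with P\'olya times, and whether the upper bounds extend to all laws with increasing failure rate.

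\appendix
\section{Proof of Lemma \ref{l:bd}}\label{a:bd}

Write $\Theta$ for the throughput, and let $\Phi_y=p_yd(y)=p_{y-1}u(y-1)>0$ for $1\le y\le K$. Put $\beta(0)=0$ and $\beta(K+1)=1$. For $1\le y\le K$ define $\beta(y)$ by either of the equivalent formulas
\[
\Phi_y\,\beta(y)=\sum_{z<y}p_z\big(u(z)-\Theta\big),\qquad \Phi_y\big(1-\beta(y)\big)=\sum_{z<y}p_z\big(\Theta-d(z)\big).
\]
The function $u$ is nonincreasing, $d$ is nondecreasing, and both have mean $\Theta$. So both sums are nonnegative, and $\beta(y)\in[0,1]$. Set $\alpha(y)=1-\beta(y+1)$. For $0\le y\le K$,
\[
p_y\big(\alpha(y)u(y)+\beta(y)d(y)\big)=\sum_{z\le y}p_z\big(\Theta-d(z)\big)+\sum_{z<y}p_z\big(u(z)-\Theta\big)=p_y\Theta .
\]

It remains to show that $\delta_y=\beta(y+1)-\beta(y)\ge0$ for $0\le y\le K$. The differences $d'_y=d(y)-d(y-1)$ are nonnegative and nonincreasing. The differences $u'_y=u(y-1)-u(y)$ are nonnegative and nondecreasing. Subtracting the identities $\alpha u+\beta d=\Theta$ at $y$ and $y-1$ gives
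\[
\Gamma_y:=d'_y\beta(y)-u'_y\big(1-\beta(y)\big)=u(y)\delta_y-d(y-1)\delta_{y-1}\qquad(1\le y\le K).
\]
We know that $\delta_0,\delta_K\ge0$. Suppose that $\delta<0$ on a maximal interval $[y_1,y_2]\subseteq[1,K-1]$. The second expression for $\Gamma$ gives $\Gamma_{y_1}<0<\Gamma_{y_2+1}$. The first gives $\Gamma_{y+1}\le\Gamma_y$ whenever $\delta_y<0$, so $\Gamma_{y_2+1}\le\Gamma_{y_1}$. This is a contradiction. \qed

\section{Proof of Lemma \ref{l:cont}}\label{a:cont}

All the systems regenerate at arrivals that find them empty. For the MQN, empty means $n=0$ and $b=B$. Let $V$ be the number of arrivals in a cycle. By PASTA and the renewal--reward theorem, the stationary probability of $\{n=m\}$ is the expected number of these arrivals that see $n=m$, divided by $\E V$. It suffices to show that these counts converge almost surely and that $V$ is uniformly integrable.

(i) Use the same arrivals in all systems. Assign the coupled times \eqref{e:approx} to swaps and charges in the order in which they start. For a given finite set of admitted EVs, the ordered completion times are obtained from the service times by sums, maxima and minima, so they are continuous. In the limiting system, each completion time is an arrival epoch plus a finite sum of service times. Almost surely it therefore differs from every later arrival epoch. By induction on the arrivals, the pair $(n,b)$ seen by any given arrival agrees with that of the limiting system for all large $k$.

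In an approximating system, just after any arrival, the remaining swapping and charging work has conditional mean at most $w=N/\nu+(N+B)/\mu$, given the history of the phases. Some server is busy whenever the station is not empty. By Jensen's inequality, the next arrival finds the station empty with conditional probability at least $e^{-\lambda w}$. Hence $\Pr(V>m)\le(1-e^{-\lambda w})^m$ uniformly in $k$, and this bound passes to the limiting system. The $M/G/c/K$ queue is treated in the same way, with $w=K/\mu$.

(ii) Attach the service times to the arriving customers, and give lost customers zero service. The Kiefer--Wolfowitz workload recursion is monotone in the service times. So the finite queue is empty whenever the unlimited queue is, and its $V$ is at most that of $M/G/c$. The latter has finite mean when $\lambda<c\mu$ \cite[Chapter~XII]{asmussen}. The two cycles coincide once $K$ exceeds the number of arrivals in the cycle of $M/G/c$. Dominated convergence gives pointwise convergence of the laws, which implies convergence in total variation. \qed

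\end{document}
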